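# A short proof of the inheritance theorem for vector-valued functions associated with second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f:\mathbb R\to\mathbb R$ induces a mapping $f^{\rm soc}$ on $\mathbb R^n$ through the spectral decomposition associated with the second-order cone. Chen, Chen and Tseng proved that continuity, local and global Lipschitz continuity, directional differentiability, Fréchet differentiability, continuous differentiability and semismoothness pass from $f$ to $f^{\rm soc}$ and back. They also proved that $\rho$-order semismoothness of $f$ gives $\min\{1,\rho\}$-order semismoothness of $f^{\rm soc}$. We give a short, self-contained proof of these results, including the derivative formulas and the equality of the global Lipschitz constants. The Lipschitz statements come from the law of cosines. The others come from subtracting the secant line of $f$ through the two spectral values.

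## 1. Introduction

Consider the second-order cone $\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$. Each unit vector $w\in\mathbb R^{n-1}$ determines a *frame* $u=(u^{(1)},u^{(2)})$, where
$$u^{(i)}=\tfrac12\bigl(1,(-1)^iw\bigr),\qquad i=1,2.$$
We call $u$ a frame of $x=(x_1,x_2)$ if $x_2=\|x_2\|w$. A point with $x_2\ne0$ has exactly one frame, while every frame is a frame of a point with $x_2=0$. In both cases
$$x=\lambda_1u^{(1)}+\lambda_2u^{(2)},\qquad \lambda_i=x_1+(-1)^i\|x_2\|, \tag{1}$$
and $\lambda_1\le\lambda_2$ are the *spectral values* of $x$. For $f:\mathbb R\to\mathbb R$, put
$$f^{\rm soc}(x)=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}. \tag{2}$$
This does not depend on which frame of $x$ is used. We assume $n\ge2$, since $f^{\rm soc}=f$ when $n=1$.

Mappings of this form turn second-order cone complementarity problems (SOCCP) into equations, and their regularity governs the convergence of smoothing and Newton methods for those equations [8, 10]. The basic result on their regularity is the inheritance theorem of Chen, Chen and Tseng [6, Props. 2–7]. It asserts the following for every $f:\mathbb R\to\mathbb R$.

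- $f^{\rm soc}$ is continuous, strictly continuous, directionally differentiable, differentiable or continuously differentiable at $x$ exactly when $f$ has the same property at $\lambda_1$ and $\lambda_2$. The derivatives are given by explicit formulas.
- $f^{\rm soc}$ is Lipschitz continuous with constant $\kappa$ exactly when $f$ is.
- $f^{\rm soc}$ is semismooth exactly when $f$ is. If $f$ is $\rho$-order semismooth, then $f^{\rm soc}$ is $\min\{1,\rho\}$-order semismooth.

The proof in [6] represents $f^{\rm soc}$ through a function of symmetric matrices and invokes the matrix version of the theorem [7]. It takes the Jacobian formula from [10]. It obtains the Lipschitz constant by approximating $f$ with smooth functions, bounding the eigenvalues of the resulting Jacobians, and passing to the limit. Chen [4] later gave proofs by direct calculation that avoid matrix-valued functions; see also the monograph [5]. There are related results for Hilbert spaces [16], circular cones [3, 17] and Euclidean Jordan algebras [15]. Our detailed comparison is with [6], as we did not have the full texts of these later works at hand.

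We prove the whole theorem (Props. 1–6) from two observations. The first is that some affine function agrees with $f$ at both spectral values of $x$, and affine functions induce affine mappings. After it is subtracted, both coefficients in (2) vanish at $x$, so the motion of the frame contributes nothing to first order. We therefore never compute the derivative of the frame, and one expansion covers both $x_2=0$ and $x_2\ne0$. The second observation is that the law of cosines compares $\|f^{\rm soc}(y)-f^{\rm soc}(x)\|^2$ with $\|y-x\|^2$ term by term. Beyond elementary calculus, we use only the almost everywhere differentiability of Lipschitz functions, which already underlies the definition of semismoothness.

Several ingredients have precedents. Our Lipschitz argument is an analogue of the Hilbert–Schmidt estimate for functions of normal matrices [11], [2, Sec. VII.5]. It is closest to a planar computation of Andersson, Carlsson and Perfekt [1, Prop. 4.1]. Splitting a spectral mapping into a smooth part and a part that vanishes at the base point is a known device for matrices (see, e.g., [9]); the gain here is that the smooth part can be taken to be affine. The use of a common frame when $x_2=0$, and the restriction to lines in the converse statements, appear in [6]. Lemma 4 is due to Sun and Sun [14], and we include its proof. Our contribution is the proof, not the statements. The descriptions of the B-subdifferential in [6, Lemmas 4–6] are not part of the inheritance theorem and are not treated here.

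Throughout, $F:=f^{\rm soc}$, $e:=(1,0,\dots,0)$, vectors are columns, and sums run over $i=1,2$. Every frame satisfies
$$u^{(1)}+u^{(2)}=e,\qquad \langle u^{(1)},u^{(2)}\rangle=0,\qquad \|u^{(i)}\|^2=\tfrac12 .$$
Thus $M_u:=I-2\sum u^{(i)}(u^{(i)})^T$ is the orthogonal projection onto $\{u^{(1)},u^{(2)}\}^\perp$. Estimates written with $O(\cdot)$ and $o(\cdot)$ may depend on $f$ and on the base point $x$.

## 2. Basic definitions

Let $G:\mathbb R^k\to\mathbb R^m$ and $x\in\mathbb R^k$. The mapping $G$ is *strictly continuous* at $x$ if it is Lipschitz continuous on a neighborhood of $x$. It is *directionally differentiable* at $x$ if
$$G'(x;h):=\lim_{t\downarrow0}\frac{G(x+th)-G(x)}{t}$$
exists for every $h$. Differentiability is meant in the sense of Fréchet, and $\nabla G$ is the Jacobian. We call $G$ *continuously differentiable* at $x$ if $\nabla G$ exists near $x$ and is continuous at $x$.

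If $G$ is strictly continuous at $y$, it is differentiable almost everywhere near $y$ by Rademacher's theorem. Clarke's generalized Jacobian $\partial G(y)$ is the convex hull of all limits of $\nabla G(y^j)$, where $y^j\to y$ through points of differentiability.

Following [12, 13], $G$ is *semismooth* at $x$ if it is strictly continuous and directionally differentiable at $x$ and
$$\sup_{V\in\partial G(x+h)}\|G(x+h)-G(x)-Vh\|=o(\|h\|)\qquad(h\to0). \tag{3}$$
It is *$\rho$-order semismooth* at $x$, where $0<\rho<\infty$, if in addition the left side of (3) is $O(\|h\|^{1+\rho})$. The case $\rho=1$ is called strong semismoothness.

A property named without a point is required at every point. Each $\xi\in\mathbb R$ is a spectral value of $\xi e$, so every pointwise result below implies its global version.

## 3. Relating nearby spectral decompositions

We start with the law of cosines, written in terms of frames.

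**Lemma 1.** *For any frames $u,v$ and any real numbers $\alpha_i,\beta_i$,*
$$\Bigl\|\sum\beta_iv^{(i)}-\sum\alpha_iu^{(i)}\Bigr\|^2=\frac12\sum(\beta_i-\alpha_i)^2+(\alpha_2-\alpha_1)(\beta_2-\beta_1)\,\|v^{(1)}-u^{(1)}\|^2. \tag{4}$$

*Proof.* Let $w,z$ be the unit vectors that determine $u,v$. Write $\alpha_i=p+(-1)^ir$ and $\beta_i=q+(-1)^is$. The two vectors on the left are $(q,sz)$ and $(p,rw)$, and both sides of (4) equal $(q-p)^2+(s-r)^2+rs\|z-w\|^2$. ∎

The following notation is used from now on. The point $x$ is fixed, with spectral values $\lambda_i$ and frame $u$. The point $y=x+h$ has spectral values $\mu_i=\lambda_i+\delta_i$ and frame $v$. When $y_2=0$, we let $v$ be one frame chosen once and for all. **When $x_2=0$, we take $u=v$.** In that case $u$ depends on $h$, but only through the direction of $h_2$. So in all cases $u$ is unchanged when $h$ is replaced by $th$ with $t>0$. Note also that
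$$v=u\quad\Longrightarrow\quad h=\sum\delta_iu^{(i)},\qquad \delta_i=2\langle u^{(i)},h\rangle,\qquad M_uh=0. \tag{5}$$

**Lemma 2.** *We have $|\delta_i|\le\sqrt2\,\|h\|$ and, as $h\to0$,*
$$v^{(i)}-u^{(i)}=O(\|h\|),\qquad \delta_i=2\langle u^{(i)},h\rangle+O(\|h\|^2).$$

*Proof.* Apply (4) to $x$ and $y$. Its last term is nonnegative, which gives the first bound. If $x_2=0$, both error terms are zero by (5). If $x_2\neq0$, then $v^{(i)}$ and $\mu_i=y_1+(-1)^i\|y_2\|$ are smooth functions of $y$ near $x$, and the gradient of $\mu_i$ at $x$ is $2u^{(i)}$. ∎

Next we subtract the secant line. Choose an affine function $\ell(\xi)=a\xi+a_0$ that agrees with $f$ at $\lambda_1$ and $\lambda_2$. If $x_2\ne0$, its slope is
$$a=\frac{f(\lambda_2)-f(\lambda_1)}{\lambda_2-\lambda_1}. \tag{6}$$
If $x_2=0$, any slope may be used. Put $g:=f-\ell$, so that $g(\lambda_1)=g(\lambda_2)=0$.

**Lemma 3.** *The mapping $F-g^{\rm soc}$ is affine, and for every $h$,*
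$$F(x+h)-F(x)=ah+\sum g(\mu_i)v^{(i)}. \tag{7}$$

*Proof.* By (1) and (2), $F(y)-g^{\rm soc}(y)=\sum(a\mu_i+a_0)v^{(i)}=ay+a_0e$. Subtract the same identity at $x$, where $g^{\rm soc}(x)=0$. ∎

Finally, $f$ can be recovered from $F$. The point $x+te$ has spectral values $\lambda_i+t$ and the same frames as $x$. Hence, for any fixed frame $u$ of $x$,
$$f(\lambda_i+t)=2\langle u^{(i)},F(x+te)\rangle\qquad(t\in\mathbb R). \tag{8}$$
Composition with affine maps preserves continuity, strict continuity, directional differentiability, differentiability and continuous differentiability. So if $F$ has one of these five properties at $x$, then $f$ has it at $\lambda_1$ and $\lambda_2$. For these properties only the "if" direction remains to be proved.

## 4. Continuity and differential properties of $f^{\rm soc}$

In each proposition, $f:\mathbb R\to\mathbb R$ is arbitrary and $x\in\mathbb R^n$ has spectral values $\lambda_1,\lambda_2$.

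**Proposition 1.** *$F$ is continuous at $x$ if and only if $f$ is continuous at $\lambda_1$ and $\lambda_2$.*

*Proof.* If $f$ is continuous at $\lambda_i$, then $g(\mu_i)\to0$ as $h\to0$ by Lemma 2. So the right side of (7) tends to zero. ∎

**Proposition 2.** *$F$ is directionally differentiable at $x$ if and only if $f$ is directionally differentiable at $\lambda_1$ and $\lambda_2$. In that case, with $u$ and $a$ as in Sec. 3,*
$$F'(x;h)=\sum f'\bigl(\lambda_i;2\langle u^{(i)},h\rangle\bigr)u^{(i)}+aM_uh, \tag{9}$$
*and*
$$F(x+h)-F(x)=F'(x;h)+o(\|h\|). \tag{10}$$

*Proof.* Let $f$, and hence $g$, be directionally differentiable at both spectral values. The real line has only two directions, so $g(\lambda_i+t)=g'(\lambda_i;t)+o(|t|)$. The function $g'(\lambda_i;\cdot)$ is linear on each half-line, hence Lipschitz. Lemma 2 therefore gives
$$g(\mu_i)=g'\bigl(\lambda_i;2\langle u^{(i)},h\rangle\bigr)+o(\|h\|).$$
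In particular $g(\mu_i)=O(\|h\|)$, so replacing $v^{(i)}$ by $u^{(i)}$ in (7) costs only $O(\|h\|^2)$. Thus
$$F(x+h)-F(x)=D(h)+o(\|h\|),\qquad D(h):=ah+\sum g'\bigl(\lambda_i;2\langle u^{(i)},h\rangle\bigr)u^{(i)}.$$
Since $u$ is unchanged by positive scaling of $h$, we have $D(th)=tD(h)$ for $t>0$. Hence $F'(x;h)=D(h)$, and (10) holds. Substituting $g'(\lambda_i;t)=f'(\lambda_i;t)-at$ gives (9). ∎

If $x_2=0$, then $M_uh=0$ and $2\langle u^{(i)},h\rangle=h_1+(-1)^i\|h_2\|$. So (9) contains all three formulas of [6, Prop. 3].

When $f$ is differentiable at the spectral values of $x$, let $a(x)$ denote the quotient (6) if $x_2\ne0$, and $f'(x_1)$ if $x_2=0$.

**Proposition 3.** *$F$ is differentiable at $x$ if and only if $f$ is differentiable at $\lambda_1$ and $\lambda_2$. In that case, for every frame $u$ of $x$,*
$$\nabla F(x)=2\sum f'(\lambda_i)\,u^{(i)}(u^{(i)})^T+a(x)M_u. \tag{11}$$

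*Proof.* Let $f$ be differentiable at both spectral values, and let $J$ be the matrix on the right of (11). It does not depend on the choice of frame: either the frame is unique, or $x_2=0$ and $J=f'(x_1)I$. Taking $a=a(x)$ in (9) and (10) gives $F(x+h)-F(x)=Jh+o(\|h\|)$. ∎

For $x_2\ne0$ and $w=x_2/\|x_2\|$, writing (11) in blocks gives the formula of [6, 10]:
$$\nabla F(x)=\begin{bmatrix}b&cw^T\\ cw&aI+(b-a)ww^T\end{bmatrix},\qquad b=\frac{f'(\lambda_2)+f'(\lambda_1)}2,\quad c=\frac{f'(\lambda_2)-f'(\lambda_1)}2 .$$

**Proposition 4.** *$F$ is continuously differentiable at $x$ if and only if $f$ is continuously differentiable at $\lambda_1$ and $\lambda_2$.*

*Proof.* Let $f$ be continuously differentiable at both spectral values. By Lemma 2 and Prop. 3, $F$ is differentiable near $x$. As $y\to x$, we have $f'(\mu_i)\to f'(\lambda_i)$ and $v^{(i)}-u^{(i)}\to0$. Also $a(y)\to a(x)$. For $x_2\ne0$ this is clear from (6). For $x_2=0$ it holds because $a(y)=f'(\xi)$ for some $\xi\in[\mu_1,\mu_2]$, by the mean value theorem. Frames are bounded, so (11) yields $\nabla F(y)-\nabla F(x)\to0$. ∎

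The Lipschitz properties require no differentiation.

**Proposition 5.**

(a) *$F$ is Lipschitz continuous with constant $\kappa$ if and only if $f$ is Lipschitz continuous with constant $\kappa$.*

(b) *$F$ is strictly continuous at $x$ if and only if $f$ is strictly continuous at $\lambda_1$ and $\lambda_2$.*

*Proof.* Suppose $f$ is Lipschitz with constant $\kappa$ on a set $C\subseteq\mathbb R$. Let $y$ and $y'$ have spectral values $\alpha_1\le\alpha_2$ and $\beta_1\le\beta_2$, all in $C$. Then
$$\bigl(f(\beta_i)-f(\alpha_i)\bigr)^2\le\kappa^2(\beta_i-\alpha_i)^2,$$
$$\bigl(f(\alpha_2)-f(\alpha_1)\bigr)\bigl(f(\beta_2)-f(\beta_1)\bigr)\le\kappa^2(\alpha_2-\alpha_1)(\beta_2-\beta_1).$$
Apply (4) to $y,y'$ and, with the same two frames, to $F(y),F(y')$. Comparing term by term gives
$$\|F(y')-F(y)\|\le\kappa\|y'-y\|. \tag{12}$$

(a) For "if", take $C=\mathbb R$. The converse follows from $F(\xi e)=f(\xi)e$.

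(b) Let $f$ be strictly continuous at both spectral values, and let $C$ be the union of the intervals $[\lambda_i-\varepsilon,\lambda_i+\varepsilon]$. For small $\varepsilon>0$, $f$ is Lipschitz and bounded on each interval, and the intervals either coincide or are a positive distance apart. So $f$ is Lipschitz on $C$. By Lemma 2, (12) holds on the ball of radius $\varepsilon/\sqrt2$ about $x$. ∎

We turn to semismoothness. Whenever $G$ is differentiable at $x+h$, define the residual
$$R_G(x,h):=G(x+h)-G(x)-\nabla G(x+h)h .$$
Estimates for $R_G(x,h)$ refer only to such $h$. The next lemma is the criterion of Sun and Sun [14].

**Lemma 4.** *Let $G$ be strictly continuous at $x$. The left side of (3) is $o(\|h\|)$, or $O(\|h\|^{1+\rho})$, if and only if the same estimate holds for $R_G(x,h)$.*

*Proof.* Necessity holds because $\nabla G(y)\in\partial G(y)$. For sufficiency, fix $\gamma,\sigma\ge0$ and an open ball about $x$ on which $G$ is Lipschitz. On this ball, the inequality
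$$\|G(y)-G(x)-V(y-x)\|\le\gamma\|y-x\|^{1+\sigma}$$
is preserved under limits in $(y,V)$ and under convex combinations in $V$. So if it holds with $V=\nabla G(y)$ at all points of differentiability in the ball, it holds for all $y$ in the ball and all $V\in\partial G(y)$. Use $\sigma=\rho$ for the $O$-estimate. Use $\sigma=0$ and arbitrarily small $\gamma>0$ for the $o$-estimate. ∎

**Proposition 6.**

(a) *$F$ is semismooth at $x$ if and only if $f$ is semismooth at $\lambda_1$ and $\lambda_2$.*

(b) *If $f$ is $\rho$-order semismooth at $\lambda_1$ and $\lambda_2$, where $0<\rho<\infty$, then $F$ is $\min\{1,\rho\}$-order semismooth at $x$.*

*Proof.* By Props. 2 and 5, each of the hypotheses makes both $F$ at $x$ and $f$ at $\lambda_1,\lambda_2$ strictly continuous and directionally differentiable. By Lemma 4, it remains to compare residuals. Subtracting an affine map does not change a residual, so by Lemma 3 we may assume $f(\lambda_1)=f(\lambda_2)=0$.

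Let $F$ be differentiable at $y=x+h$. By Prop. 3, $f$ is differentiable at $\mu_1,\mu_2$, and
$$F(y)-F(x)=\sum f(\mu_i)v^{(i)},\qquad \nabla F(y)h=\sum f'(\mu_i)\,2\langle v^{(i)},h\rangle\,v^{(i)}+a(y)M_vh .$$
We claim that
$$R_F(x,h)=\sum R_f(\lambda_i,\delta_i)\,v^{(i)}+O(\|h\|^2),\quad\text{with no error term if } v=u. \tag{13}$$
If $v=u$, this follows from (5), and that covers the case $x_2=0$. Let $x_2\ne0$. By strict continuity, $f'(\mu_i)=O(1)$ and $f(\mu_i)=O(\|h\|)$. Since $\mu_2-\mu_1\to2\|x_2\|>0$, we get $a(y)=O(\|h\|)$, and so $a(y)M_vh=O(\|h\|^2)$. Lemma 2 gives $2\langle v^{(i)},h\rangle=\delta_i+O(\|h\|^2)$. This proves (13).

Since $|\delta_i|\le\sqrt2\|h\|$, (13) gives (b) and the "if" part of (a).

Conversely, let $F$ be semismooth at $x$. Fix $i$, and let $j$ be the other index. Take a small $t\neq0$ such that $f$ is differentiable at $\lambda_i+t$. If $x_2=0$, put $h=te$. Otherwise put $h=tu^{(i)}+su^{(j)}$, where $|s|\le|t|$ and $f$ is differentiable at $\lambda_j+s$. Such an $s$ exists because $f$ is differentiable almost everywhere near $\lambda_j$.

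In both cases $v=u$, $\delta_i=t$ and $\|h\|\le|t|$, and $F$ is differentiable at $x+h$ by Prop. 3. Hence (13) gives
$$R_f(\lambda_i,t)=2\langle u^{(i)},R_F(x,h)\rangle=o(|t|).$$
So $f$ is semismooth at $\lambda_i$. ∎

This completes the proof of the inheritance theorem.

For $n\ge3$, the order $\min\{1,\rho\}$ cannot be replaced by $\rho$. The function $f=|\cdot|$ is $\rho$-order semismooth for every $\rho$. Take orthonormal $w,z\in\mathbb R^{n-1}$, and put $x=(0,w)$ and $h=(0,tz)$. Near $x$, the first component of $F(y)$ is $\|y_2\|$. The first component of $R_F(x,h)$ is therefore $(1+t^2)^{-1/2}-1$, which is asymptotic to $-t^2/2$.

## 5. Consequences for SOCCP

We recall how the theorem is used. Let $\mathcal K\subseteq\mathbb R^n$ be a product of second-order cones, and let $\Phi:\mathbb R^{2n+m}\to\mathbb R^{n+m}$ be continuously differentiable. The SOCCP asks for $x,y\in\mathcal K$ and $\zeta\in\mathbb R^m$ with $\langle x,y\rangle=0$ and $\Phi(x,y,\zeta)=0$. By [10], it is equivalent to the system
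$$x-[x-y]_+=0,\qquad \Phi(x,y,\zeta)=0,$$
where the projection $[\cdot]_+$ onto $\mathcal K$ acts on each factor as $f^{\rm soc}$ with $f(\xi)=\max\{0,\xi\}$.

For this $f$ and each $\xi$, the residual $R_f(\xi,t)$ vanishes for all small $t\ne0$. Prop. 6 then shows that $[\cdot]_+$ is strongly semismooth, so the system is semismooth. This recovers a result of Chen, Sun and Sun [8].
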